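# Neighbor-Joining on the caterpillar tree: A short proof of the insufficiency of polynomial length sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Neighbor-Joining (NJ) algorithm recovers a phylogeny on $n$ taxa from sequences whose length is exponential in $n$. Lacey and Chang showed that, for a caterpillar tree and sequences of polynomial length, a comparison made in the first step of NJ has a signal-to-noise ratio tending to 0. We give a short, elementary proof of this theorem, with sharper bounds on both the signal and the noise. The proof conditions on the first few taxa and replaces the distant taxa by an independent copy, which leaves no negative covariances to estimate. The same construction shows that the first join is wrong with probability tending to 1, even for exponential lengths with any exponent below the one in Atteson's guarantee.

*Key words:* phylogeny reconstruction, Neighbor-Joining, sequence lengths, coupling

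## 1 Introduction

Methods of phylogeny reconstruction are compared by their speed and by the amount of sequence data they need. The Neighbor-Joining (NJ) algorithm of Saitou and Nei [1] is fast and consistent. Atteson [2] proved that it returns the correct topology whenever all distance errors are smaller than half the shortest edge, and Mihaescu *et al.* [3] later found weaker sufficient conditions. The sequence length needed to meet Atteson's condition is exponential in the diameter of the tree. Other distance methods, called *fast-converging*, need lengths that are only polynomial in the number of taxa [4, 5].

Lacey and Chang [6] asked whether polynomial lengths also suffice for NJ. On a caterpillar tree, they studied the difference $D_n$ between the NJ scores of an incorrect pair and a correct pair. Their main theorem is that, at every polynomial length, the mean of $D_n$ is negligible compared with its standard deviation. Their proof expands the variance into covariances of individual distance estimates and bounds these region by region, using nine lemmas and a theorem of Lehmann on positive dependence. They then infer that $P(D_n<0)\to\frac12$, under a regularity assumption on the distribution of $D_n$ that they do not verify.

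We give a proof that avoids this expansion. The tree, the statistic $D_n$, and the idea of treating distant taxa by total variation bounds all come from [6]. The simplification is to regard the four distances to a distant taxon as one function of that taxon's sequence. The noise is then a sum of values of a single function along a Markov chain, and these values are nonnegatively correlated. The tools are standard: the $L^2$ bound on total variation [7], positivity of the noise operator on the discrete cube, and a degree-one Fourier calculation like the one for the majority function [8]. We prove each in the form needed.

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the entire proof of the signal-to-noise theorem. Appendix B goes further, removing the regularity assumption and treating exponential lengths.

## 2 Background

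We use the model of [6], writing the two character states as $\pm1$.

### 2.1 Distances under the Cavender-Farris model

A sequence is an element $x=(x(1),\dots,x(L))$ of $\{-1,1\}^L$, where $L=L_n$ is even. We write $xy$ for the coordinatewise product, $\bar x$ for the average of the coordinates, and $U$ for a uniformly random sequence.

Fix a mutation probability $p_e\in(0,\frac12)$, and define $\theta$ and the edge length $d_e$ by
$$\theta=1-2p_e=e^{-2d_e}.$$
To *evolve a sequence for time* $t\ge0$ is to multiply its coordinates by independent random signs of mean $\theta^t$.

The estimated distance between $x$ and $y$ is $\varphi(xy)$, where
$$
\varphi(z)=\begin{cases}-\frac12\ln\bar z,&\bar z>0,\\ d^\star,&\bar z\le0.\end{cases}
$$
In [6] the correction $d^\star$ is $\frac12\ln(L/2)$, the largest value possible in the first case. We allow any deterministic $d^\star\ge\frac12\ln(L/2)$. Thus $0\le\varphi\le d^\star$.

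### 2.2 The caterpillar tree

In the "legless" caterpillar, the taxa $1,\dots,n$ lie along a path with edges of length $d_e$. Viewed as a binary tree with pendant edges of length zero at the interior taxa, it has two pairs of neighbors, $\{1,2\}$ and $\{n-1,n\}$.

The sequence $S_1$ is uniform, and $S_{i+1}$ is obtained by evolving $S_i$ for time 1. Hence $(S_i)$ is a stationary, reversible Markov chain. Put $\hat d_{ik}=\varphi(S_iS_k)$.

### 2.3 The first step of Neighbor-Joining

NJ begins by joining a pair that minimizes
$$\hat D_{ij}=\hat d_{ij}-\frac1{n-2}\sum_{k=1}^n(\hat d_{ik}+\hat d_{jk}),$$
with ties broken arbitrarily. These two taxa are neighbors in the output, so any choice other than $\{1,2\}$ or $\{n-1,n\}$ gives the wrong tree. For an integer $g=g_n$ with $2\le g\le n-2$, let
$$D_n=\hat D_{g,g+1}-\hat D_{1,2}.$$
When $D_n<0$, NJ prefers the incorrect pair $\{g,g+1\}$ to the correct pair $\{1,2\}$. The setting of [6] is $L=n^s$ and $g=n^\gamma$ with $0<\gamma<\frac12$, up to rounding.

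## 3 Results

Limits are taken as $n\to\infty$. Implied constants may depend on $p_e$ and on the fixed exponents in the hypotheses.

### 3.1 An upper bound for the expectation of $D_n$

Define
$$m=\left\lceil\frac{\ln L+4\ln n}{4d_e}\right\rceil,\qquad\text{so that}\qquad \sqrt L\,\theta^m\le n^{-2}.\tag{1}$$
Sequences at least $m$ edges apart are nearly independent. Each row of the distance matrix therefore has almost the same expected sum.

**Theorem 1** *For every even $L$ and every $2\le g\le n-2$,*
$$|E(D_n)|\le\frac{8md^\star}{n-2}.$$

### 3.2 A lower bound for the variance of $D_n$

For polynomial lengths, $m=O(\ln n)$. Almost all taxa are then far from both pairs, and each such taxon contributes at least a constant multiple of $(d^\star/n)^2$ to the variance. Set
$$v_g=4(1+\theta)-2\theta^{g-2}(1+\theta)^2\ \ge\ 2(1-\theta^2)>0.$$

**Theorem 2** *Suppose that $L\to\infty$, that $L=O(n^s)$ for a fixed $s>0$, and that $2\le g=o(\sqrt n)$. Then*
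$$\operatorname{Var}(D_n)\ge(1-o(1))\,\frac{v_g}{8\pi}\,\frac{(d^\star)^2}{n}.$$

### 3.3 The signal-to-noise ratio and the probability of failure

Dividing the bound of Theorem 1 by the square root of that of Theorem 2 gives the main theorem of [6], with a rate.

**Corollary 3** *Under the hypotheses of Theorem 2,*
$$\frac{|E(D_n)|}{\operatorname{SD}(D_n)}=O\!\left(\frac{\ln n}{\sqrt n}\right)\longrightarrow0.$$

To compare the individual bounds, take $L=n^s$, $g=n^\gamma$ and $d^\star=\frac12\ln(L/2)$. Theorem 1 gives a mean of $O(n^{-1}\ln^2n)$, where [6, Theorem 1] gives $O(n^{\beta-1}\ln n)$ for each $\beta\in(0,\frac12)$. In Theorem 2 the coefficient of $n^{-1}\ln^2n$ tends to $(1+\theta)s^2/(8\pi)$. For every $s\ge1$, this exceeds the limiting coefficient $(s-2)^2/32$ of [6, Theorem 5].

Moment bounds alone do not determine the probability of a wrong join. However, the construction used to prove them also gives the following result.

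**Theorem 4** *Suppose that $L\to\infty$ and $L\le e^{(4-\varepsilon)d_en}$ for a fixed $\varepsilon\in(0,4)$. In particular, $L$ may grow as any positive power of $n$.*

*(i) If $2\le g=o(\sqrt n)$, then $P(D_n<0)\to\frac12$.*

*(ii) The probability that the first step of NJ joins a pair of neighbors tends to 0.*

## 4 Discussion

The proof identifies why polynomial lengths fail. Only $O(\ln n)$ entries in each row of the distance matrix carry signal. The NJ criterion adds to them about $n$ entries of noise, whose sum fluctuates on the much larger scale $d^\star\sqrt n$.

The constant 4 in Theorem 4 is optimal. Suppose that $L\ge e^{(4+\varepsilon)d_en}$. For each fixed $\eta>0$, Chebyshev's inequality gives
$$P\left(\left|\theta^{-|i-k|}\,\overline{S_iS_k}-1\right|>\eta\right)\le\frac1{\eta^2L\theta^{2n}}\le\eta^{-2}e^{-\varepsilon d_en}.$$
By a union bound, the largest distance error tends to 0 in probability. Adding $2d_e$ to all distances between distinct taxa does not change the topology returned by NJ [3, Lemma 4], and it makes every edge of the true tree at least $d_e$ long. Atteson's theorem then shows that NJ succeeds with probability tending to 1. On this tree, therefore, even the exponent supplied by his theorem cannot be improved.

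Like the proofs in [6], ours concern the two-state model, the legless tree, and a deterministic correction $d^\star$. We make no claim about corrections chosen from the data or about typical trees.

## A Proofs of the Moment Bounds

We need two facts about the evolution process.

**Lemma 5** *The law of a fixed sequence $x$ evolved for time $t$ is within total variation distance $\sqrt L\,\theta^t$ of the uniform law.*

**Proof of Lemma 5** We may assume $L\theta^{2t}\le1$. The density with respect to the uniform law is $\rho(y)=\prod_r(1+\theta^tx(r)y(r))$. Hence
$$(E|\rho(U)-1|)^2\le E\rho(U)^2-1=(1+\theta^{2t})^L-1\le2L\theta^{2t},$$
and the total variation distance is $\frac12E|\rho(U)-1|$. $\square$

**Lemma 6** *For every real function $f$ on sequences, $\operatorname{Var}\sum_{k=1}^Nf(S_k)\ge N\operatorname{Var}f(U)$.*

**Proof of Lemma 6** For $k<l$, the pair $(S_k,S_l)$ can be generated by evolving a uniform ancestor $R$ for time $(l-k)/2$ along two independent branches. Given $R$, the two sequences are independent and identically distributed. Thus
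$$\operatorname{Cov}(f(S_k),f(S_l))=\operatorname{Var}E(f(S_k)\mid R)\ge0.\qquad\square$$

**Proof of Theorem 1** Let $\mu=E\varphi(U)$. The product $S_iS_k$ has the law of the all-ones sequence evolved for time $|i-k|$. By Lemma 5 and (1), $|E\hat d_{ik}-\mu|\le d^\star n^{-2}$ when $|i-k|\ge m$. For the at most $2m-1$ other values of $k$, this difference is at most $d^\star$. So every row sum has expectation within $2md^\star$ of $n\mu$.

In $D_n$, two row sums are added and two are subtracted, each with weight $1/(n-2)$. The remaining term, $\hat d_{g,g+1}-\hat d_{12}$, has mean 0. $\square$

**Proof of Theorem 2** *Step 1: make the distant taxa independent.* Choose an integer $b$ with $g<b=o(\sqrt n)$, for instance $b=g+1$. Put
$$H=(S_1,\dots,S_b),\qquad T=\{b+m+1,\dots,n\},\qquad N=|T|.$$
Given $H$, Lemma 5 lets us couple $S_{b+m}$ with a uniform sequence so that they differ with probability at most $n^{-2}$. Apply the same subsequent mutations to both. This produces a stationary copy $S'=(S'_k)_{k\in T}$ of the chain that is independent of $H$ and equals $(S_k)_{k\in T}$ with probability at least $1-n^{-2}$.

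Define
$$h(x)=\varphi(S_1x)+\varphi(S_2x)-\varphi(S_gx)-\varphi(S_{g+1}x).$$
This function is determined by $H$ and satisfies $|h|\le2d^\star$. Also $E_Uh(U)=0$, where $E_U$ averages over $U$ with $H$ fixed. We compare
$$
\begin{aligned}
X&=(n-2)(\hat d_{g,g+1}-\hat d_{12})+\sum_{k=1}^nh(S_k)=(n-2)D_n,\\
Y&=(n-2)(\hat d_{g,g+1}-\hat d_{12})+\sum_{k\in T}h(S'_k).
\end{aligned}\tag{A.1}
$$
The second sum omits $b+m$ terms, and a failure of the coupling changes it by at most $4nd^\star$. Since $m=O(\ln n)$,
$$\|X-Y\|_2\le2(b+m)d^\star+4d^\star=o(d^\star\sqrt n).\tag{A.2}$$
Given $H$, the first term of $Y$ is constant, so Lemma 6 yields
$$\operatorname{Var}(Y\mid H)\ge N\,E_Uh(U)^2.\tag{A.3}$$

*Step 2: bound the noise from one taxon.* Let $Z=\sqrt L\,\bar U$ and $a=-E[\varphi(U)Z]$. Substituting $S_iU$ for $U$ and using the symmetry of $\varphi$ in the coordinates, we get
$$E_U[\varphi(S_iU)\,U(r)]=-\frac{a}{\sqrt L}\,S_i(r).$$
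The coordinates $U(1),\dots,U(L)$ are orthonormal, so Bessel's inequality gives
$$E_Uh(U)^2\ge a^2V,\qquad V=\frac1L\sum_{r=1}^L\big(S_1(r)+S_2(r)-S_g(r)-S_{g+1}(r)\big)^2.\tag{A.4}$$
Since $E[S_i(r)S_j(r)]=\theta^{|i-j|}$, we have $EV=v_g$.

To estimate $a$, note that $\varphi(U)$ equals $d^\star$ when $Z\le0$ and $\frac14\ln L-\frac12\ln Z$ when $Z>0$. Using $EZ=0$ and $z\ln z\ge-1$,
$$a=E[(d^\star-\varphi(U))Z]\ge\left(d^\star-\tfrac14\ln L\right)EZ^+-\tfrac12\ge(1-o(1))\frac{d^\star}{\sqrt{8\pi}}.\tag{A.5}$$
The last step uses $d^\star\ge\frac12\ln(L/2)\to\infty$ and $EZ^+\to1/\sqrt{2\pi}$. The latter limit follows from the central limit theorem and $EZ^2=1$.

Since $N\sim n$, inequalities (A.3)–(A.5) give
$$\operatorname{Var}Y\ge E\operatorname{Var}(Y\mid H)\ge Na^2v_g\ge(1-o(1))\frac{v_g}{8\pi}\,n(d^\star)^2.$$
Finally, $\operatorname{SD}(X)\ge\operatorname{SD}(Y)-\|X-Y\|_2$, and (A.2) completes the proof. $\square$

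## B Proofs for the Probability of Failure

Lemmas 7–9 are needed only for Theorem 4. The first is the usual spectral bound for the noise operator [8].

**Lemma 7** *Let $t\ge0$, and let $F$ and $G$ be complex functions of $(S_j)_{j\le k}$ and $(S_j)_{j\ge k+t}$, respectively. Then*
$$|E(FG)-EF\,EG|\le\theta^t\|F\|_2\|G\|_2.$$

**Proof of Lemma 7** Replace $F$ by $E(F\mid S_k)$ and $G$ by $E(G\mid S_{k+t})$. The left side is unchanged by the Markov property, and the norms do not increase. Expand these two functions in the orthonormal basis $\chi_A(x)=\prod_{r\in A}x(r)$, $A\subseteq\{1,\dots,L\}$, with coefficients $F_A$ and $G_A$. Since $E(\chi_A(S_{k+t})\mid S_k)=\theta^{t|A|}\chi_A(S_k)$,
$$E(FG)-EF\,EG=\sum_{A\ne\emptyset}\theta^{t|A|}F_AG_A.$$
Apply the Cauchy–Schwarz inequality. $\square$

The next proof uses Bernstein's blocking method [9]. More general central limit theorems for arrays of Markov chains appear in [10].

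**Lemma 8** *Fix $c>0$ and let $N\to\infty$. Let the length $L$, a real function $f$ on sequences, and an interval $I$ vary arbitrarily, subject to*
$$Ef(U)=0,\qquad Ef(U)^2\ge c,\qquad|f|\le2,\qquad|I|=o(\sqrt N).$$
*Then $W=\sum_{k=1}^Nf(S_k)$ satisfies $P(W\in I)\to0$.*

**Proof of Lemma 8** Put $\ell=\lfloor N^{1/3}\rfloor$, $u=\lfloor N^{1/6}\rfloor$ and $J=\lfloor N/(\ell+u)\rfloor$, so that $J\ell\sim N$. Take $J$ blocks of $\ell$ consecutive indices, separated by gaps of $u$ indices. Let $B_1,\dots,B_J$ be the sums of $f(S_k)$ over these blocks. By Lemma 6,
$$\sigma^2:=J\operatorname{Var}B_1\ge cJ\ell\sim cN.$$
By Lemma 7, the sum over the $o(N)$ unused indices has variance $o(N)$, and it has mean 0. Applying Lemma 7 another $J-1$ times gives, for each real $\tau$,
$$\Big|Ee^{i\tau(B_1+\dots+B_J)/\sigma}-\prod_{j=1}^JEe^{i\tau B_j/\sigma}\Big|\le J\theta^u\to0.$$
Since $|B_j|\le2\ell=o(\sigma)$, Lindeberg's theorem for independent summands shows that the product tends to $e^{-\tau^2/2}$. Hence $W/\sigma$ converges to a standard normal variable. The distribution functions converge uniformly because the limit is continuous. The claim follows from $|I|/\sigma\to0$. $\square$

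Now assume the hypotheses of Theorem 4, and let $2\le g<b=o(\sqrt n)$. By (1), $N=n-b-m\ge\varepsilon n/5$ for large $n$. We may therefore construct $S'$, $X$ and $Y$ as in Appendix A. Inequalities (A.4) and (A.5) still hold, since their proofs used no upper bound on $L$.

**Lemma 9** *With probability tending to 1, $X$ and $Y$ are nonzero and have the same sign.*

**Proof of Lemma 9** We first show that, for some constant $C$, with probability tending to 1,
$$|X-Y|\le C(b+\ln n)d^\star.\tag{B.1}$$
When the coupling succeeds, $X-Y=\sum_{k\le b+m}h(S_k)$. For polynomial $L$, the bound $|h|\le2d^\star$ already gives (B.1).

For general $L$, put $m_0=(\ln L-2\ln n)/(4d_e)$, so that $m-m_0=O(\ln n)$. The terms with $k\le b$ or $m_0<k\le b+m$ contribute $O((b+\ln n)d^\star)$.

Consider the remaining indices $b<k\le m_0$. For $i\in\{1,2,g,g+1\}$, the average $\overline{S_iS_k}$ has mean $\theta^{k-i}\ge n/\sqrt L$ and variance at most $1/L$. By Chebyshev's inequality and a union bound, all these averages lie within a factor 2 of their means with probability at least $1-16/n$. In that case $|\hat d_{ik}-(k-i)d_e|\le1$, and so $|h(S_k)|\le2gd_e+4$. There are $O(\ln L)=O(d^\star)$ such indices, so they contribute $O(bd^\star)$. This proves (B.1).

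Next, $V$ is an average of $L$ independent variables in $[0,16]$, each with mean $v_g\ge2(1-\theta^2)$. Thus $V\ge1-\theta^2$ with probability tending to 1. Fix any $H$ with this property. By (A.4) and (A.5), the function $f=h/d^\star$ satisfies the hypotheses of Lemma 8 with $c=(1-\theta^2)/26$, for large $n$.

The event $|Y|\le C(b+\ln n)d^\star$ confines $\sum_{k\in T}f(S'_k)$ to an interval determined by $H$, of length $o(\sqrt N)$. Lemma 8, applied to the worst such $H$ for each $n$, shows that its probability tends to 0. Together with (B.1), this gives $P(|X-Y|<|Y|)\to1$. $\square$

**Proof of Theorem 4** (i) Take $b=g+1$. Reversing the order of $(S_1,\dots,S_{g+1})$ while keeping $S'$ fixed preserves the joint law and changes $Y$ to $-Y$. Hence $P(Y<0)=P(Y>0)$. By Lemma 9, both probabilities tend to $\frac12$, and so does $P(X<0)=P(D_n<0)$.

(ii) Fix an integer $K\ge1$ and take $b=K+2$. For $g=2,\dots,K+1$, write $X_g$ and $Y_g$ for the variables in (A.1), all built from the same $S'$. If NJ joins $\{1,2\}$ first, then every $X_g$ is nonnegative. By Lemma 9,
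$$P(\text{NJ joins }\{1,2\}\text{ first})\le P(Y_2>0,\dots,Y_{K+1}>0)+o(1).\tag{B.2}$$

We bound the probability on the right conditionally on $S'$. We have $Y_g=Q_g-Q_1$, where
$$Q_i=(n-2)\varphi(S_iS_{i+1})-\sum_{k\in T}\big(\varphi(S_iS'_k)+\varphi(S_{i+1}S'_k)\big).$$
Each $Q_i$ is the same function of $(S_i,S_{i+1})$, and $H$ is independent of $S'$. So $Q_1,\dots,Q_{K+1}$ have the same conditional law.

Let $z$ be the least number for which $q=P(Q_1\le z)\ge K^{-1/2}$. Then $P(Q_1<z)\le K^{-1/2}$. Let $M$ count the indices $g\in\{2,\dots,K+1\}$ with $Q_g\le z$. By Lemma 7, the indicators for $g<g'$ have covariance at most $q\theta^{g'-g-1}$. Hence
$$EM=Kq,\qquad\operatorname{Var}M\le C_\theta Kq,\qquad C_\theta=1+\frac2{1-\theta}.$$
Chebyshev's inequality gives $P(M=0)\le C_\theta/(Kq)\le C_\theta K^{-1/2}$.

If every $Y_g$ is positive, then $Q_1<z$ or $M=0$. Averaging over $S'$, the right side of (B.2) is therefore at most $(1+C_\theta)K^{-1/2}+o(1)$. Since $K$ is arbitrary, the probability of joining $\{1,2\}$ first tends to 0. Reversing the chain gives the same conclusion for $\{n-1,n\}$. $\square$
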